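\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{{\mathbb E}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\mH}{{\mathcal H}}
\newcommand{\aS}{{\mathcal S}^{\downarrow}}
\newcommand{\Gin}{{\mathfrak G}}
\newcommand{\eps}{\varepsilon}

\title[Convergence of Bayesian estimators]{An elementary proof of the convergence of
Bayesian estimators on exchangeable random partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Individuals are sampled from a population whose species have random proportions.
Martinez proved that the posterior means of any integrable function of the ranked
proportions form a martingale, which converges to the function a.s., in $L^1$, and in
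$L^p$ when the function is in $L^p$. We give a one-page proof of this result. It compares
the Bayesian estimator with a plug-in estimator, whose error is controlled by the variance
of the binomial law. It does not use Kingman's theory, the strong law of large numbers or
the martingale convergence theorem. It also shows that the Bayesian estimator of the Gini
index has mean square error at most $4/n$ under every prior.
\end{abstract}

\maketitle

\noindent{\bf AMS Classification Number:} 62F15, 60G09, 62B10

\section{Introduction}
\label{sec1}

The diversity of a population is usually measured by a function of the proportions of its
species, such as the Shannon entropy or the Gini index. In the Bayesian approach the
proportions receive a prior law, and the index is estimated by its posterior mean. For
Poisson-Dirichlet priors, Archer, Park and Pillow \cite{archer} computed this estimator of
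the entropy and studied its consistency. Martinez treated arbitrary priors, first for the
entropy \cite{martinez23} and then for all integrable functions \cite{martinez25}.

\medskip

In the setting of \cite{martinez25}, $S$ is the random sequence of ranked proportions and
$\pi^n$ lists the abundances of the species found among the first $n$ individuals. The main
result, Proposition 1 there, says that if $G(S)$ is integrable then $\EE(G(S)\,|\,\pi^n)$
is a martingale and
$$
\lim_{n\to\infty}\EE(G(S)\,|\,\pi^n)=G(S)\quad\hbox{a.s. and in }L^1,
$$
with convergence in $L^p$ when $G(S)\in L^p$. Our purpose is to give a simpler proof of the
whole statement.

\medskip

The earlier proofs known to us follow Doob \cite{doob}. One shows that $S$ is a measurable
function of the infinite sample, and then applies the martingale convergence theorem. In
\cite{martinez25} the measurability comes from Kingman's theory \cite{kingman}: the classes
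have limiting frequencies, which form a size-biased reordering of $S$. In the general form
of Doob's theorem it comes from the strong law of large numbers and the Lusin-Souslin
theorem, see \cite{miller}. The most economical variant we know deduces from the strong law
that the ranked frequencies converge, as in Section 3.1 of \cite{aldous}. Each of these
routes rests on two almost sure limit theorems.

\medskip

The proof given here needs neither of them, and it never conditions on the infinite sample.
In $L^p$, the error of a posterior mean is at most twice the error of any other estimator.
So it is enough to exhibit one good estimator, and we take a Lipschitz approximation of $G$
evaluated at the ranked sample frequencies. A first passage argument then turns convergence
in $L^1$ into a.s. convergence. The martingale property is read from the likelihood, which
replaces the permutation and disintegration arguments of \cite{martinez25}.

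\medskip

The ingredients are classical, and our contribution is only their assembly into a short and
complete proof. The likelihood (\ref{equ3}) is the usual paintbox formula, see
\cite{pitman}. That ranking the sample frequencies does not increase their error was used
by Jankowski and Wellner \cite{jankowski} and, for species sampling, by Anevski, Gill and
Zohren \cite{anevski}. The principle that a consistent estimator forces consistency of the
posterior is well known, see \cite{breiman} and Theorem 7.78 in \cite{schervish}. The first
passage argument is that of the maximal inequality of Ville and Doob, and combining it with
an approximation is a standard way to prove L\'evy's upward theorem.

\medskip

Section \ref{sec2} fixes the notation. The result is stated and proved in Section
\ref{sec3.1}. Sections \ref{sec3.2} and \ref{sec3.3} contain by-products, on which the
proof does not depend.

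\section{Exchangeable partitions}
\label{sec2}

Let $\NN=\{1,2,\dots\}$, and let $\aS$ be the set of sequences $s(1)\ge s(2)\ge\dots\ge0$
with sum $1$. It is separable for the distance $d(s,t)=\sup_i|s(i)-t(i)|\le1$, and its
Borel $\sigma$-field is the one generated by the coordinates. The prior is an arbitrary
probability measure $P$ on $\aS$.

\medskip

Take $S\sim P$. Given $S=s$, let $Y_1,Y_2,\dots$ be independent, with $Y_l=i$ with
probability $s(i)$. (In \cite{martinez25}, $Y_l$ is the index of the interval hit by the
$l$-th uniform point when $[0,1]$ is cut into intervals of lengths $s(i)$.) We write $\bP$
for the joint law, $\EE$ for its expectation and $\|\cdot\|_p$ for the norm of $L^p(\bP)$.
A function $G$ on $\aS$ is identified with the random variable $G(S)$.

\medskip

The labels $Y_l$ are not observed. One sees only the partition $\xi^n$ of $\{1,\dots,n\}$
in which $l$ and $m$ are in the same class when $Y_l=Y_m$. Let $\pi^n$ be the vector of the
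sizes of its classes, in order of appearance. Then
$$
\B_n:=\sigma(\pi^1,\dots,\pi^n)=\sigma(\xi^n).
$$
Indeed, $\xi^n$ determines $\pi^1,\dots,\pi^n$ by restriction, and comparing $\pi^l$ with
$\pi^{l-1}$ reveals the class of $l$.

\medskip

We will use the standard fact that the Lipschitz functions on $(\aS,d)$ are dense in
$L^p(P)$ for $1\le p<\infty$. To recall why, consider the Borel sets whose indicators are
$L^p$ limits of Lipschitz functions. They form a $\sigma$-field: use $1-F$ for complements,
$\max(F,F')$ for finite unions and dominated convergence for increasing unions. They
include the sets $\{s(i)>a\}$, as one sees from $\min(1,j(s(i)-a)^+)$ with $j\to\infty$. So
every simple function is such a limit, and the density follows.

\section{Martingale property and convergence}
\label{sec3}

\subsection{Convergence of the posterior means}
\label{sec3.1}

The following statement is Proposition 1 of \cite{martinez25}.

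\begin{proposition}
\label{prop1}
Let $1\le p<\infty$ and $G\in L^p(P)$. Then
\begin{equation}
\label{equ1}
\EE(G\,|\,\pi^n)=\EE(G\,|\,\B_n)\quad \bP\hbox{-a.s., for all }n\in\NN,
\end{equation}
so the posterior means form an integrable martingale with respect to $(\B_n)$. Moreover,
\begin{equation}
\label{equ2}
\lim_{n\to\infty}\EE(G\,|\,\pi^n)=G\quad\bP\hbox{-a.s. and in }L^p(\bP).
\end{equation}
\end{proposition}

\begin{proof}
Put $Z_n=\EE(G\,|\,\B_n)$, which is a martingale by the tower property.

\smallskip

{\bf I. The likelihood.} If a partition $\xi$ of $\{1,\dots,n\}$ has class sizes
$\pi=(\pi(1),\dots,\pi(k))$, then
\begin{equation}
\label{equ3}
\bP(\xi^n=\xi\,|\,S=s)
=\sum_{i_1,\dots,i_k\ {\rm distinct}}s(i_1)^{\pi(1)}\cdots s(i_k)^{\pi(k)}=:L_\pi(s).
\end{equation}
So on an atom $\{\xi^n=\xi\}$ of positive probability, $Z_n=\EE(GL_\pi)/\EE(L_\pi)$. Thus
$Z_n$ is a function of $\pi^n$, and $Z_n=\EE(Z_n\,|\,\pi^n)=\EE(G\,|\,\pi^n)$. This is
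(\ref{equ1}).

\smallskip

{\bf II. The ranked frequencies.} Let $f_n(i)=\#\{l\le n:Y_l=i\}/n$, and let $R_n\in\aS$ be
the decreasing rearrangement of $f_n$. Its nonzero entries are those of $\pi^n/n$, so it is
$\B_n$-measurable. Put $D=\sup_i|f_n(i)-S(i)|$. For each $k$ we have $f_n(i)\ge S(k)-D$ when
$i\le k$, and $f_n(i)\le S(k)+D$ when $i\ge k$. So the $k$-th largest entry of $f_n$ is
within $D$ of $S(k)$, that is, $d(R_n,S)\le D$. Given $S$, the variable $nf_n(i)$ is
Binomial$(n,S(i))$. Hence
\begin{equation}
\label{equ4}
\EE\big(d(R_n,S)^2\big)\le\sum_i\EE\big((f_n(i)-S(i))^2\big)
=\frac1n\,\EE\Big(\sum_iS(i)(1-S(i))\Big)\le\frac1n .
\end{equation}
Since $d\le1$, this gives $\EE(d(R_n,S)^p)\le\EE(d(R_n,S))\le n^{-1/2}$.

\smallskip

{\bf III. Convergence in $L^p$.} Let $F:\aS\to\RR$ be $\lambda$-Lipschitz, hence bounded,
and put $W=G(S)-F(R_n)$. As $F(R_n)$ is $\B_n$-measurable, $Z_n-G=\EE(W\,|\,\B_n)-W$.
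Conditional expectation is a contraction of $L^p$, so
$$
\|Z_n-G\|_p\le2\|W\|_p\le2\|G-F\|_p+2\lambda\,n^{-1/(2p)} .
$$
Therefore $\limsup_n\|Z_n-G\|_p\le2\|G-F\|_p$, which can be made arbitrarily small by the
choice of $F$.

\smallskip

{\bf IV. Almost sure convergence.} Fix $m\in\NN$ and $\eps>0$. For $n>m$, let $A_n\in\B_n$
be the event that $n$ is the first time after $m$ at which $|Z_n-Z_m|>\eps$. These events
are disjoint, and $Z_n-Z_m=\EE(G-Z_m\,|\,\B_n)$. Thus
$$
\eps\sum_{n>m}\bP(A_n)\le\sum_{n>m}\int_{A_n}|Z_n-Z_m|\,d\bP
\le\sum_{n>m}\int_{A_n}|G-Z_m|\,d\bP\le\|G-Z_m\|_1 .
$$
Adding Markov's inequality for $|G-Z_m|$, we obtain
\begin{equation}
\label{equ5}
\bP\Big(\sup_{n\ge m}|Z_n-G|>2\eps\Big)\le\frac2\eps\,\|G-Z_m\|_1 .
\end{equation}
By III the right side tends to $0$ as $m\to\infty$, for every $\eps>0$. So $Z_n\to G$ a.s.,
and (\ref{equ2}) is proved.
\end{proof}

\subsection{Comments derived from the proof}
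\label{sec3.2}

\begin{remark}
A reader who grants the martingale convergence theorem, as \cite{martinez25} does, may stop
at (\ref{equ4}) and omit the density of Lipschitz functions. That theorem gives
$Z_n\to\EE(G\,|\,\B_\infty)$ a.s. and in $L^p$, where $\B_\infty$ is generated by the $\B_n$
and the null sets. By (\ref{equ4}) each $S(k)$ is the $L^2$ limit of $R_n(k)$, so $S$ is
$\B_\infty$-measurable and the limit is $G$.
\end{remark}

\begin{remark}
The proof also covers partitions with dust, which are not considered in \cite{martinez25}.
Here one allows $s(0):=1-\sum_{i\ge1}s(i)$ to be positive, $Y_l=0$ has probability $s(0)$,
and each individual with label $0$ forms a class by itself. In (\ref{equ3}) the index $0$ is
then allowed, with repetitions, for the classes of size one. The sum still depends on $\xi$
only through $\pi$. In II one ranks the numbers $f_n(i)$, $i\ge1$, together with $nf_n(0)$
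further entries equal to $1/n$, which are compared with the mass $0$. The sum of their
squares has conditional mean $S(0)/n$, so the bound $1/n$ in (\ref{equ4}) remains valid.
Parts III and IV are unchanged.
\end{remark}

\subsection{The Gini and the entropy indexes}
\label{sec3.3}

Suppose that $G$ itself is $\lambda$-Lipschitz. Conditional expectation minimizes the mean
square error, so (\ref{equ4}) gives, for every prior,
$$
\EE\big((Z_n-G)^2\big)\le\EE\big((G(R_n)-G(S))^2\big)\le\frac{\lambda^2}{n}.
$$
The probability in (\ref{equ5}) is then at most $2\lambda/(\eps\sqrt m)$. For the Gini
index $\Gin(s)=1-\sum_is(i)^2$ one can take $\lambda=2$, because
$$
|\Gin(s)-\Gin(t)|\le\sum_i|s(i)-t(i)|\,(s(i)+t(i))\le2\,d(s,t).
$$
So its Bayesian estimator has mean square error at most $4/n$ under $\bP$.

\medskip

The entropy $\mH(s)=-\sum_is(i)\log s(i)$ is not Lipschitz, and this bound does not apply to
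it. Proposition \ref{prop1} covers it whenever $\EE(\mH)<\infty$.

\end{document}
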